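# Efficient Estimation of Long-Term Treatment Effects Without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ritzwoller (2023) derive the efficiency bound for a long-term treatment effect estimated from an experiment and an observational sample. They assume strict overlap. We remove that assumption in both of their models. Their bound is replaced by an explicit sequence $V(n)$, which is always finite and, for rich regression classes, increases to their bound. A weighting estimator that uses no propensity scores attains the resulting lower bound up to a constant at every sample size. It attains the bound with constant one if $V$ is slowly varying, and no regular estimator does so otherwise. This gives exact efficiency results where the classical bound is infinite. In a Roy model with outcome smoothness $\gamma$, averaging the true Chen–Ritzwoller influence function gives $\gamma+1$ times the optimal variance.

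**Keywords:** Long-Term Treatment Effects, Limited Overlap, Semiparametric Efficiency

**JEL Codes:** C13, C14, C21

## 1. Introduction

A short experiment can be informative about a distant outcome when it is paired with observational records that link short-term outcomes to that outcome. Athey, Chetty, and Imbens (2020) and Athey, Chetty, Imbens, and Kang (2019) give two models in which this pairing identifies the long-term average effect. Chen and Ritzwoller (2023), henceforth CR, find the efficient influence function and the efficiency bound $V^\star$ in both. Their theorem assumes strict overlap, and they name limited overlap as an open problem.

Strict overlap is restrictive here. The models are meant for data in which units select into treatment on their short-term outcomes, and the simplest selection of this kind violates it. Suppose, as in Roy (1951), that each unit takes the treatment with the larger short-term outcome. If the two outcomes are independent and continuously distributed, then $V^\star=\infty$. The existing bound then says neither how accurate an estimator can be nor which one to use.

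We answer both questions. Section 3 defines a function $V(t)$ from the law of the data and two convex classes of outcome regressions. Section 4 constructs one estimator. Under conditions that place no bound and no smoothness requirement on the inverse propensity weights, we obtain three results.

1. At every sample size, the local minimax error and the length of the shortest valid confidence interval are of order $\sqrt{V(n)/n}$. Our estimator and interval attain this order, even if the effect is not point identified.
2. A regular estimator with asymptotic variance $V(n)/n$ exists if and only if $V$ is slowly varying. In that case our estimator is regular and locally asymptotically minimax, with the exact constant.
3. $V(n)$ increases to $V^\star$. Whenever $V^\star<\infty$, our estimator has CR's influence function.

Section 5 computes $V$ in the Roy model, and Section 6 concludes. Proofs are in Appendix A.

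### 1.1 Related literature

Recent work on long-term effects uses CR's bound to design experiments (Kawato, 2026) or handles poor overlap by reweighting the target (Ma et al., 2026). We keep the target fixed.

More is known about functionals of a single regression. Khan and Tamer (2010) show that limited overlap can make the efficiency bound infinite. Crump et al. (2009), Ma and Wang (2020), and Dorn (2025) study trimming and inference. Minimax risk outside the region of overlap is also the subject of the preprint arXiv:2612.45279.

Three papers are closest to ours. Armstrong and Kolesár (2021) obtain optimal procedures without overlap, conditional on the regressors and with Gaussian errors. Hirshberg and Wager (2021) show that augmented minimax linear estimators are efficient over Donsker classes when the inverse propensity weight is square integrable; see also Kallus (2020). Mou et al. (2023) give a law-specific lower bound for a regression in a reproducing kernel Hilbert space and match it up to constant or logarithmic factors. These results do not cover long-term effects, which are bilinear in a regression and an unknown conditional law. Nor can one condition on the regressors, since the short-term outcomes are responses in one stage and regressors in the next.

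We borrow the form of each term of $V$, and the idea of minimax linear weights, from Donoho (1994). Choosing weights in temporal order is due to Viviano and Bradic (2021), who work with linear models. The two-point bound on interval length follows Low (1997). To our knowledge, the bound for the nested problem, its attainment, and the role of slow variation are new.

### 1.2 Notation

$P_0$ and $P_1$ are the laws of an experimental and an observational unit. Their empirical counterparts are $\mathbb P_0$ and $\mathbb P_1$, and $Qf=\int f\,dQ$. In finite-sample statements, $C$ and the constants in $\lesssim$ depend only on the constants in the assumptions and on the confidence level.

## 2. Problem Formulation

### 2.1 Data and Estimand

There are independent samples of $n_0$ experimental units ($G=0$) and $n_1$ observational units ($G=1$). Put $n=n_0+n_1$ and $\pi=n_1/n$. CR draw $G$ at random; we condition on the sample sizes. In asymptotic statements the law is fixed and $\pi$ converges to a limit in $(0,1)$.

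Each unit has covariates $X$, a binary treatment $W$, and short-term and long-term potential outcomes $S(w)$ and $Y(w)$. Write $S=S(W)$, $Y=Y(W)$, and $H=(W,X)$. The experiment records $(S,H)$. The observational sample records $(Z,Y)$, with $Z$ defined below. The estimand is
$$\tau=E[Y(1)-Y(0)\mid G=1].$$

### 2.2 Identifying Assumptions

We maintain all of CR's identifying assumptions except strict overlap.

**Assumption 2.1.** The potential outcomes are independent of $G$ given $X$, and independent of $W$ given $X$ and $G=0$. In addition, one of the following holds.

- *Latent Unconfounded Treatment:* $Z=(S,X,W)$, and $W\perp Y(w)\mid S(w),X,G=1$ for each $w$.
- *Statistical Surrogacy:* $Z=(S,X)$, $W\perp Y\mid Z,G=0$, and $G\perp Y\mid Z$.

The next condition is a qualitative consequence of strict overlap. Our finite-sample results do not use it.

**Assumption 2.2 (Positivity).** For each $w$, the law of $(w,X)$ under $P_1$ is absolutely continuous with respect to the law of $H$ under $P_0$. The law of $Z$ under $P_0$ has a density $\lambda$ with respect to its law under $P_1$.

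## 3. Semiparametric Efficiency

### 3.1 Nuisance Functions

Let $m(w,x)=E[Y(w)\mid X=x]$. In the first model let $\mu(s,x,w)=E[Y(w)\mid S(w)=s,X=x]$. In the second let $\mu(z)=E[Y\mid Z=z]$. Write $\Delta g(x)=g(1,x)-g(0,x)$. In both models, Assumption 2.1 and iterated expectations give
$$E[Y\mid Z,G=1]=\mu(Z),\qquad E[\mu(Z)\mid H,G=0]=m(H),\qquad \tau=P_1\Delta m.\tag{1}$$

Let $p(ds\mid w,x)$ be the law of $S(w)$ given $X=x$, and let $Tf(w,x)$ be the integral of $f(z)$ against it. In the observational population, the law of $(S,W)$ given $X=x$ is
$$q(ds,w\mid x)=\rho_w(s,x)\,p(ds\mid w,x),\qquad \rho_w(s,x)=P(W=w\mid S(w)=s,X=x,G=1).$$
Let $k(dy\mid z)$ be a version of the observational law of $Y$ given $Z$, with mean $\mu$ and variance $\sigma_O^2$. Put $\sigma_E^2=T(\mu^2)-(T\mu)^2$ and $\sigma_X^2=P_1(\Delta m-\tau)^2$. The subscripts $E$ and $O$ refer to the experimental and observational stages.

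Two linear functionals describe the response of $\tau$ to changes in $m$ and $\mu$:
$$L_E(g)=P_1\Delta g,\qquad L_O(f)=P_1\Delta Tf.$$
Under positivity, $L_E(g)=P_0[a^\circ g]$ and $L_O(f)=P_1[b^\circ f]$ for integrable weights $a^\circ(H)$ and $b^\circ(Z)$. These are CR's inverse propensity weights. In the first model, for instance, $b^\circ=(2w-1)/\rho_w$. Both influence functions in CR's Theorem 3.1 equal $(1-G)\psi_0/(1-\pi)+G\psi_1/\pi$, where
$$\psi_0=a^\circ(\mu-m),\qquad \psi_1=\Delta m-\tau+b^\circ(Y-\mu).$$
Their bound is $V^\star=P_0\psi_0^2/(1-\pi)+P_1\psi_1^2/\pi$.

### 3.2 Influence Functions and Efficiency Bounds

We first record how far the classical calculation extends. Differentiability refers to the submodels obtained by bounded tilts of the factors of the likelihood.

**Proposition 3.1.** Suppose that positivity holds, $E|Y(w)|<\infty$, and $\rho_w<1$. Then $\tau$ is pathwise differentiable if and only if $V^\star<\infty$. In that case $(\psi_0,\psi_1)$ is its only influence function.

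To go further, we must say how much the regressions can vary where data are scarce. Let $\mathcal M$ and $\mathcal F$ be convex classes of functions of $H$ and of $Z$, closed under negation and bounded by a constant $C_0$. Let $\mathcal P$ be the set of laws that satisfy Assumption 2.1 and $|Y(w)|\le1$, and have versions $m\in\mathcal M$ and $\mu\in\mathcal F$. A class is *rich* if its span is dense in $L^2(Q)$ for every probability measure $Q$. Hölder balls are rich. So is the class of all functions bounded by 2, which imposes no restriction.

Our bounds are evaluated at a law $P\in\mathcal P$ with the following properties.

**Assumption 3.1 (Nondegeneracy).** For some $\varepsilon>0$, and some function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$:

1. $2\mu\in\mathcal F$, $m=T\mu$, and $T\mathcal F\subset\mathcal M$.
2. $\sigma_E^2\ge\varepsilon$ and $\sigma_O^2\ge\varepsilon$ everywhere.
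3. $p(\{s:\rho_w(s,x)>1-\delta\}\mid w,x)\le\omega(\delta)$ for all $w,x,\delta$.

**Remark 3.1.** CR treat $\rho_w$ as bounded away from one, which implies part 3. Part 3 keeps $P_1(W=w\mid X)$ away from one, but it allows $a^\circ$ and $b^\circ$ to be unbounded or undefined. It is used only for the term $V_E$ in the lower bounds. Without it, Theorem 3.1 holds with $V_E$ deleted from $V$, by taking $g=0$ in the proof.

**Definition 3.1.** Let $I_E(g)=P_0[g^2/\sigma_E^2]$ and $I_O(f)=P_1[f^2/\sigma_O^2]$. For $t>0$, define
$$V_E(t)=\sup_{g\in\mathcal M}\frac{t\,L_E(g)^2}{1+t(1-\pi)I_E(g)},\qquad V_O(t)=\sup_{f\in\mathcal F}\frac{t\,L_O(f)^2}{1+t\pi I_O(f)},$$
$$V(t)=\sigma_X^2/\pi+V_E(t)+V_O(t),\qquad s_n=\sqrt{V(n)/n}.$$
The function $V$ is *slowly varying* if $V(2t)/V(t)\to1$ as $t\to\infty$.

Each term of $V$ is finite and nondecreasing, and $V(t)/t$ is nonincreasing. Replacing $\pi$ by its limit changes each term by a factor $1+o(1)$, uniformly in $t$, so we do not distinguish the two.

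**Proposition 3.2.** Under part 2 of Assumption 3.1,
$$V_O(t)=\min_b\Big\{P_1[\sigma_O^2b^2]/\pi+t\sup_{f\in\mathcal F}\big(L_O(f)-P_1[bf]\big)^2\Big\},\tag{2}$$
and likewise for $V_E$. If positivity holds and both classes are rich, then $V(t)\uparrow V^\star\in(0,\infty]$.

Let $\mathcal N_n(K)$ be the set of $Q\in\mathcal P$ under which the law of the whole observed sample has $\chi^2$ divergence at most $K$ from its law under $P$. An estimator $T_n$ is *regular with scale* $r_n$ if
$$(T_n-\tau(Q_n))/r_n\Rightarrow N(0,1)$$
under every sequence $Q_n\in\mathcal N_n(K)$, for every $K$.

**Theorem 3.1.** Suppose that Assumption 3.1 holds and $V(1)>0$.

1. For all $n_0,n_1\geq1$ with $\pi V(n)\ge\varepsilon$, every estimator satisfies
$$\sup_{Q\in\mathcal N_n(1)}E_Q|T_n-\tau(Q)|\gtrsim s_n.$$
Every interval with coverage at least $3/4$ on $\mathcal N_n(1)$ has expected length $\gtrsim s_n$ under $P$ itself.
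2. If an estimator is regular with scale $r_n$, then $\liminf_n nr_n^2/V(Dn)\ge1$ for every $D>0$.
3. Suppose that $V$ is slowly varying. Let $\ell(x)$ be a bounded, continuous, nondecreasing function of $|x|$. Then every estimator satisfies
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal N_n(K)}E_Q\,\ell\Big(\frac{T_n-\tau(Q)}{s_n}\Big)\ge E\,\ell(N(0,1)).$$

**Remark 3.2.** The theorem requires no smoothness. With unrestricted classes and $V^\star<\infty$, part 3 recovers CR's bound. For a fixed law, the condition $\pi V(n)\ge\varepsilon$ holds after decreasing $\varepsilon$.

## 4. Estimation

### 4.1 Construction

Choose working variances $v_E(H)$ and $v_O(Z)$ with values in $[\varepsilon,1/\varepsilon]$. The default is one for both.

**Definition 4.1.** Let $\hat a\in\mathbb R^{n_0}$ minimize
$$\hat B_E(a)^2+\mathbb P_0[v_Ea^2]/n_0,\qquad \hat B_E(a)=\sup_{g\in\mathcal M}\big|\mathbb P_1\Delta g-\mathbb P_0[ag]\big|.$$
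Then let $\hat b\in\mathbb R^{n_1}$ minimize
$$\hat B_O(b)^2+\mathbb P_1[v_Ob^2]/n_1,\qquad \hat B_O(b)=\sup_{f\in\mathcal F}\big|\mathbb P_0[\hat af]-\mathbb P_1[bf]\big|.$$
The estimator is $\hat\tau=\mathbb P_1[\hat bY]$. The interval $\hat J$ is centered at $\hat\tau$ and has half-length
$$\hat B_E(\hat a)+\hat B_O(\hat b)+\sqrt{2\log(6/\alpha)}\,\Big(\frac2{\sqrt{n_1}}+\frac{\|\hat a\|_2}{n_0}+\frac{\|\hat b\|_2}{n_1}\Big),$$
where $\|\cdot\|_2$ is the Euclidean norm.

Both programs are strictly convex. Neither involves a propensity score or a trimming level.

**Assumption 4.1 (Entropy).** Each class $\mathcal G\in\{\mathcal M,\mathcal F\}$ is pointwise separable, and its covering numbers satisfy
$$\int_0^{C_0}\sup_Q\sqrt{\log N(u,\mathcal G,L^2(Q))}\,du\le C_1.$$

This holds for Hölder balls on a cube when the smoothness exceeds half the dimension.

### 4.2 Finite-Sample Theory

**Theorem 4.1.** Let $n_0,n_1\ge1$.

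1. For every $Q\in\mathcal P$, the interval $\hat J$ contains $\tau(Q)$ with probability at least $1-\alpha$.
2. If Assumptions 3.1 and 4.1 hold and $\pi V(n)\ge\varepsilon$, then
$$\sup_{Q\in\mathcal N_n(K)}E_Q\big[\,|\hat\tau-\tau(Q)|+\operatorname{length}(\hat J)\,\big]\lesssim\sqrt{1+K}\;s_n.$$

By Theorem 3.1, the order $s_n$ cannot be improved, even by a procedure designed for the particular law $P$. The constants do not depend on the degree of overlap or on the ratio of the sample sizes.

### 4.3 Large-Sample Theory

**Theorem 4.2.** Suppose that Assumptions 2.2, 3.1, and 4.1 hold and that both classes are rich. Suppose also that:

- if $V_O$ is unbounded, then $v_O$ is proportional to $\sigma_O^2$;
- if $V_E$ is unbounded, then $v_E$ is proportional to $\sigma_E^2$, and $\sup_hP_0(\lambda(Z)>D\mid H=h)\to0$ as $D\to\infty$.

Then a regular estimator with scale $s_n$ exists if and only if $V$ is slowly varying. In that case $\hat\tau$ is such an estimator, and it attains equality in part 3 of Theorem 3.1. In particular, if $V^\star<\infty$, then for any working variances
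$$\hat\tau-\tau=\mathbb P_0\psi_0+\mathbb P_1\psi_1+o_P(n^{-1/2}).$$

**Remark 4.1.** If $V$ grows like a power of $t$, part 2 of Theorem 3.1 shows that every regular estimator has $r_n/s_n\to\infty$. Intervals of optimal length must then allow for bias, as $\hat J$ does.

## 5. The Roy Model

Consider the Latent Unconfounded Treatment Model without covariates. The experiment assigns treatment by a fair coin. In the observational sample, $W=1\{S(1)>S(0)\}$, where $S(0)$ and $S(1)$ are independent with continuous distribution functions $F_0$ and $F_1$. Let $Y(w)\in[-1,1]$ equal $\mu(S(w),w)$ plus independent noise of variance $\sigma^2>0$. Then $\rho_w=F_{1-w}$, and
$$V^\star\ge\frac{\sigma^2}{\pi}\sum_w\int\frac{dF_w}{F_{1-w}}\ge\frac{\sigma^2}{\pi}\int\frac{d(F_0+F_1)}{F_0+F_1}=\infty.$$

Now take $F_1(s)=s$ and $F_0(s)=s^\kappa$ on $[0,1]$, with $\kappa\ge1$. Let $\mathcal F$ be the Hölder ball of order $\gamma>1/2$ and radius $C_0$ in each arm, and let $\mathcal M=[-C_0,C_0]^2$. Suppose that $2\mu\in\mathcal F$ and that $\mu$ is nonconstant in each arm. The hypotheses of Theorem 4.2 then hold with the default working variances.

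**Proposition 5.1.**

1. If $\kappa>1$, then $s_n\asymp n^{-(\gamma+1)/(2\gamma+1+\kappa)}$.
2. If $\kappa=1$, then
$$V(n)=\frac{\sigma^2\log n}{\pi(\gamma+1)}+O(1),$$
so $\hat\tau$ is exactly efficient. By contrast,
$$(\mathbb P_0\psi_0+\mathbb P_1\psi_1)/s_n\Rightarrow N(0,\gamma+1).$$

The last display describes the error of CR's estimator when every nuisance function is known. It is still asymptotically normal at the optimal rate, but it is no longer efficient. For a Lipschitz regression, its variance is twice the bound.

## 6. Conclusion

Without strict overlap, the attainable accuracy for a long-term treatment effect is governed by $V(n)$. This sequence gives the optimal rate in general, and the optimal constant when it varies slowly.

Our estimation results assume bounded outcomes and known convex regression classes. When $V^\star=\infty$, the exact constant also requires a correctly specified variance shape in each stage whose term diverges. We have not determined the minimax constant when $V$ grows like a power, or the optimal rate when part 3 of Assumption 3.1 fails and $V_E$ dominates.

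## References

- Armstrong, T. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.
- Athey, S., Chetty, R., and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.
- Athey, S., Chetty, R., Imbens, G., and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.
- Chen, J. and Ritzwoller, D. (2023). Semiparametric estimation of long-term treatment effects. *Journal of Econometrics* 237. arXiv:2107.14405.
- Crump, R., Hotz, V., Imbens, G., and Mitnik, O. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? Preprint.
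- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.
- Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21.
- Kawato, K. (2026). Adaptive experiments with observational data. arXiv:2611.30595.
- Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
- Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.
- Ma, H., Frauen, D., Melnychuk, V., and Feuerriegel, S. (2026). Orthogonal learner for estimating heterogeneous long-term treatment effects. arXiv:2604.00915.
- Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115.
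- Mou, W., Ding, P., Wainwright, M., and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.
- Roy, A. (1951). Some thoughts on the distribution of earnings. *Oxford Economic Papers* 3.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing. arXiv:2103.01280.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

**Lemma A.1.** Take any observational law of $X$, any experimental law of $H$, and kernels $p,q,k$ with $q(\cdot,w\mid x)\le p(\cdot\mid w,x)$. These are the factors of a law that satisfies Assumption 2.1, with $\mu$ equal to the mean of $k$ and $m=T\mu$.

*Proof.* Work conditionally on $X$. For an observational unit, draw $(S,W)$ from $q$ and set $S(W)=S$. If $W=1-w$, draw $S(w)$ from the normalization of $p(\cdot\mid w)-q(\cdot,w)$. The mass of this measure is the probability that $W=1-w$, so $S(w)$ has law $p(\cdot\mid w)$. Draw each $Y(w)$ from $k$ evaluated at $(S(w),X,w)$, using fresh randomness. In the surrogacy model $k$ ignores $w$.

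Give experimental units the same conditional law of potential outcomes, independently of their treatment. Each independence in Assumption 2.1 holds by construction. ∎

Tilt each of the five factors by $1+tu$, where $u$ is bounded and conditionally centered. Require the tilt of $p$ to vanish where $\rho_w>1-\delta$. Require the tilt of $q$ to be a function of $Z$ that vanishes where $\max_w\rho_w>1-\delta$. By Lemma A.1, the path stays in the model for small $t$.

Along this path $\tau$ is a polynomial in $t$. The tilts of the observational law of $X$, of $p$, and of $k$ contribute $P_1[\Delta m\,u]$, $P_0[a^\circ\mu u]$, and $P_1[b^\circ Yu]$ to its derivative. The other two contribute nothing. Hence, if $(u_0,u_1)$ are the scores in the two samples, the derivative is $P_0[\psi_0u_0]+P_1[\psi_1u_1]$. Both $\psi_0$ and $\psi_1$ are integrable because $E|Y(w)|<\infty$.

A bounded centered function of an observation is a sum of bounded, conditionally centered components. Restrict each component to the permitted set, recenter it there, and let $\delta\to0$. Since $\rho_w<1$, the function is a bounded almost sure limit of scores. Therefore any centered integrable pair that represents the derivative equals $(\psi_0,\psi_1)$. A square-integrable representer thus exists exactly when $V^\star<\infty$, and it is unique. ∎

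### A.2 Proof of Proposition 3.2

The following lemma is a form of the duality in Donoho (1994).

**Lemma A.2.** Let $\mathcal G$ be a bounded, convex class that is closed under negation. Let $L$ be a linear functional that is bounded on $\mathcal G$. Let $N>0$, and let $v$ be bounded above and away from zero. Put $B(u)=\sup_{g\in\mathcal G}|L(g)-Q[ug]|$. Then
$$\min_{u\in L^2(Q)}\Big\{B(u)^2+\frac{Q[vu^2]}N\Big\}=\sup_{g\in\mathcal G}\frac{L(g)^2}{1+NQ[g^2/v]}.$$
The minimizer satisfies $vu/N\in B(u)\,\overline{\mathcal G}$, where the closure is in $L^2(Q)$.

*Proof.* Call the right side $R$. Since $|L(g)|\le B(u)+|Q[ug]|$ on $\mathcal G$, the Cauchy–Schwarz inequality shows that the objective is at least $R$.

Let $\|\cdot\|$ be the norm on the span of $\mathcal G$ given by its gauge. On the span, $L(g)^2\le R(\|g\|^2+NQ[g^2/v])$. Embed the span diagonally in its direct sum with $L^2(Q)$, with squared norm $\|g\|^2+NQ[g'^2/v]$. By the Hahn–Banach theorem, $L$ extends to a functional $L'(g)+Q[ug']$ with $\sup_{\mathcal G}|L'|^2+Q[vu^2]/N\le R$. This $u$ attains $R$.

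If the final claim failed, separation would give $d\in L^2(Q)$ with $Q[dvu]/N>B(u)\sup_{\mathcal G}|Q[dg]|$. Replacing $u$ by $u-hd$ would then lower the objective for small $h>0$. ∎

Formula (2) is the case $N=t\pi$, $v=\sigma_O^2$.

As $t\to\infty$, $V_O(t)$ increases to the supremum of $L_O(f)^2/(\pi I_O(f))$ over the span of $\mathcal F$, with $0/0=0$. If $b^\circ\in L^2(P_1)$, richness shows that this supremum is $P_1[\sigma_O^2b^{\circ2}]/\pi$.

Conversely, if the supremum is finite, then $L_O(f)=P_1[bf]$ on the span for some $b\in L^2(P_1)$. The finite signed measure $(b-b^\circ)\,dP_1$ annihilates a rich class, so $b=b^\circ$. The same argument applies to $V_E$. Its limit is positive because $a^\circ\neq0$. Summing the three terms gives $V^\star$. ∎

### A.3 Proof of Theorem 3.1

**Perturbations.** Fix $\delta\in(0,1)$ with $\omega(\delta)\le\varepsilon/8$. Take $|c|\le\eta$, $g\in\eta\mathcal M$, and $f\in\eta\mathcal F$, where $\eta\le\delta/C$ for a large constant $C$.

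For each $(w,x)$, let $A=\{s:\rho_w(s,x)\le1-\delta\}$, and let $\mu_A$ be the $p$-mean of $\mu$ conditional on $A$. Define
$$\phi=\frac{(\mu-\mu_A)1_A}{\int_A(\mu+f)(\mu-\mu_A)\,dp}.$$
We have $\int_A(\mu-\mu_A)^2dp\ge\sigma_E^2-4\omega(\delta)\ge\varepsilon/2$, and the denominator differs from this integral by $O(\eta)$. Hence $|\phi|\lesssim1$ and
$$\int\phi\,dp=0,\qquad\int(\mu+f)\phi\,dp=1,\qquad\int\phi^2dp\le\frac{1+C\omega(\delta)+C\eta}{\sigma_E^2}.$$

Multiply the observational law of $X$ by $1+c(\Delta m-\tau)$. Multiply $p$ by $1+g\phi$, and $k$ by $1+f\,(y-\mu)/\sigma_O^2$. Leave the other two factors unchanged. The new $p$ dominates $q$, because $|g\phi|\le\delta$ on $A$ and $\phi=0$ elsewhere. Lemma A.1 therefore gives a law $Q$. Its regressions are exactly $\mu+f\in\mathcal F$ and $m+g+Tf\in\mathcal M$, so $Q\in\mathcal P$.

Expanding the target, and multiplying the second moments of the likelihood ratios of the units, we obtain
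$$\tau(Q)-\tau=c\sigma_X^2+L_E(g)+L_O(f)+c\operatorname{Cov}_{P_1}\big(\Delta m,\Delta(g+Tf)\big),\tag{3}$$
$$\log(1+\chi^2)\le\big(1+C\omega(\delta)+C\eta\big)\big\{n_1c^2\sigma_X^2+n_0I_E(g)+n_1I_O(f)\big\}.\tag{4}$$

**Part 1.** One of the three terms of $V(n)$ is at least $V(n)/3$. Perturb only the corresponding factor, with $\eta$ a small constant.

- If the term is $V_O$, choose $f_0$ attaining at least half of the supremum and set $f=\eta f_0/\sqrt{1+n_1I_O(f_0)}$.
- If it is $V_E$, choose $g$ in the same way.
- Otherwise $\sigma_X^2\ge\pi V(n)/3\ge\varepsilon/3$, and we set $c=\eta/\sqrt{n_1}$.

In each case (3) gives $d=|\tau(Q)-\tau|\gtrsim s_n$, and (4) gives $\chi^2\le1/4$. The total variation distance is then at most $1/4$.

The mean absolute errors under $P$ and $Q$ therefore sum to at least $3d/4$. An interval with coverage $3/4$ under both laws contains both targets with $P$-probability at least $1/4$. Its expected length under $P$ is at least $d/4$.

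**A least favorable path.** Let $t=t_n\to\infty$, $r=\sqrt{V(t)/n}$, and $\eta=\sqrt{t/n}$. Choose $g_0$ and $f_0$ attaining $V_E(t)$ and $V_O(t)$ up to a factor $1+o(1)$. Set
$$c=\frac1{\pi nr},\qquad g=\frac{tL_E(g_0)}{1+t(1-\pi)I_E(g_0)}\frac{g_0}{nr},\qquad f=\frac{tL_O(f_0)}{1+t\pi I_O(f_0)}\frac{f_0}{nr}.$$
Substitution shows that $g\in\eta\mathcal M$, $f\in\eta\mathcal F$, and eventually $|c|\le\eta$. It also shows that the braces in (4) are at most $V(t)/(nr^2)=1$, and that the linear part of (3) is $(1+o(1))r$.

Let $Q_h$ be the law built from $(hc,hg,hf)$. It exists when $|h|\eta\le\delta/C$. Since $c=r/(\pi V(t))=O(r)$,
$$\tau(Q_h)-\tau=r\{h+o(1)+O(h^2\eta)\},\qquad\log(1+\chi^2)\le h^2\{1+C\omega(\delta)+C|h|\eta\}.\tag{5}$$

**Part 2.** Take $t=Dn$ and a small fixed $h>0$. Suppose that $r/r_n\to R>1$ along a subsequence. By (5) and regularity, $R=\infty$ would allow $P$ and $Q_h$ to be distinguished consistently. This contradicts the bound on $\chi^2$, so $R$ is finite.

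Along a further subsequence, $(T_n-\tau)/r_n$ tends to $N(0,1)$ under $P$ and to $N(d,1)$ under $Q_h$, where $d=R(h+O(h^2))$. The $\chi^2$ divergence does not increase under measurable maps and is weakly lower semicontinuous. Between the two limits it equals $e^{d^2}-1$. Thus
$$d^2\le h^2\{1+C\omega(\delta)+Ch\sqrt D\}.$$
Letting $h\to0$ and then $\delta\to0$ gives $R\le1$, a contradiction.

**Part 3.** By slow variation, we can choose $t\to\infty$ with $t/n\to0$ and $V(t)/V(n)\to1$. Take $\delta=\sqrt\eta$. For each fixed $h$, (5) gives $(\tau(Q_h)-\tau)/s_n\to h$, and eventually $Q_h\in\mathcal N_n(e^{2h^2})$.

Each tilting factor is one plus a conditionally centered term that is uniformly $o(1)$. The dependence of $\phi$ on $h$ is through a factor $1+o(1)$ that is a function of $H$. A second-order expansion of the logarithm therefore gives the log-likelihood ratio
$$hU_n-h^2I_n/2+o_P(1).$$
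Here $U_n$ is a sum of independent, centered, uniformly small scores, and its variance satisfies $I_n\le1+o(1)$.

Give the statistician an additional independent observation from $N(h\sqrt{(1-I_n)_+},1)$. This can only lower the minimax risk. The log-likelihood ratio becomes $hU_n'-h^2/2+o_P(1)$ with $U_n'\Rightarrow N(0,1)$.

We now apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For such experiments, with a rescaled parameter tending to $h$, it bounds the supremum over finite sets of $h$ of the lower limit of the maximum risk from below by $E\ell(N(0,1))$. This is the claim. ∎

### A.4 Proof of Theorem 4.1

**Lemma A.3.** Let $\mathcal G$ be $\mathcal M$ or $\mathcal F$, and suppose that Assumption 4.1 holds.

(a) For independent pairs $(c_i,U_i)$,
$$E\sup_{g\in\mathcal G}\Big|\sum_i\{c_ig(U_i)-E[c_ig(U_i)]\}\Big|^2\lesssim\sum_iEc_i^2.$$
The same holds with $g^2$ in place of $g$.

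For the remaining parts, let $\mathbb Q$ be the empirical law of $N$ draws from $Q$. Let the weight functions $c_N$ satisfy $Qc_N^2=O(1)$ and $\|c_N\|_\infty^2=o(N)$. Put $\mathcal G_K=\{g\in\mathcal G:N\mathbb Qg^2\le K\}$.

(b) For each $K$, $\sup_{g\in\mathcal G_K}Q[c_N^2g^2]=o_P(1)$.

(c) If $\delta_N\to0$, then $(\mathbb Q-Q)[c_Ng]=o_P(N^{-1/2})$ uniformly over $g\in\mathcal G$ with $Q[c_N^2g^2]\le\delta_N$.

*Proof.* Let $J(x)=\int_0^x\sup_Q\sqrt{1+\log N(u,\mathcal G,L^2(Q))}\,du$. Symmetrize and condition on the data. Consider a subclass on which $\sum_ic_i^2g(U_i)^2\le\theta^2\|c\|_2^2$. Dudley's entropy inequality bounds the $L^2$ norm of the symmetrized supremum over this subclass by $C\|c\|_2J(\theta)$.

Taking $\theta=C_0$ proves (a). The claim for $g^2$ follows because squaring is Lipschitz on $[-C_0,C_0]$.

Since $Qc_N^4=o(N)$, part (a) gives $\sup_{\mathcal G}|(\mathbb Q-Q)[c_N^2g^2]|=o_P(1)$. On $\mathcal G_K$ we have $\mathbb Q[c_N^2g^2]\le K\|c_N\|_\infty^2/N\to0$. This proves (b).

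On the subclass in (c), the same convergence shows that $\theta_N^2=\sup\mathbb Q[c_N^2g^2]=o_P(1)$. Put $x_N^2=\mathbb Qc_N^2$. The conditional bound for the process scaled by $\sqrt N$ is $Cx_NJ(\theta_N/x_N)$. It tends to zero in probability and is bounded in $L^2$, so its expectation tends to zero. ∎

**Coverage.** Under any law in $\mathcal P$, with $m,\mu,\tau$ denoting its own parameters,
$$\hat\tau-\tau=(\mathbb P_1\Delta m-\tau)+\mathbb P_0[\hat a(\mu-m)]+\mathbb P_1[\hat b(Y-\mu)]+R,\tag{6}$$
where
$$R=(\mathbb P_0[\hat am]-\mathbb P_1\Delta m)+(\mathbb P_1[\hat b\mu]-\mathbb P_0[\hat a\mu]),\qquad |R|\le\hat B_E(\hat a)+\hat B_O(\hat b).$$

The vector $\hat a$ depends only on the experimental $H$'s and the observational $X$'s. Given these, the second term of (6) is a sum of independent centered variables, by (1). The same holds for the third term given all the data other than the $Y$'s. Since $|\Delta m|\le2$, $|\mu|\le1$, and $|Y|\le1$ almost surely, Hoeffding's inequality at level $\alpha/3$ for each of the three terms proves part 1.

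**Length and risk.** Let $\hat C_E$ and $\hat C_O$ be the minimized objectives. Let $a$ and $b$ attain the minima in Proposition 3.2 at $t=n$. For $g\in\mathcal M$,
$$\mathbb P_1\Delta g-\mathbb P_0[ag]=(\mathbb P_1-P_1)\Delta g+(L_E(g)-P_0[ag])-(\mathbb P_0-P_0)[ag].$$
Evaluate the first objective at the weights $a(H_i)$ and apply Lemma A.3(a). This gives $E_P\hat C_E\lesssim1/n_1+V_E(n)/n$.

For $f\in\mathcal F$,
$$\mathbb P_0[\hat af]-L_O(f)=\mathbb P_0[\hat a(f-Tf)]+(\mathbb P_0[\hat aTf]-\mathbb P_1\Delta Tf)+(\mathbb P_1-P_1)\Delta Tf.\tag{7}$$
Condition on the variables that determine $\hat a$. By Lemma A.3(a), the supremum of the first term has conditional second moment $\lesssim\|\hat a\|_2^2/n_0^2\lesssim\hat C_E$. Since $Tf\in\mathcal M$, the second term is at most $\hat B_E(\hat a)$ in absolute value, and the supremum of the third has second moment $\lesssim1/n_1$.

Evaluating the second objective at $b(Z_j)$ now gives
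$$E_P\hat C_O\lesssim E_P\hat C_E+1/n_1+V_O(n)/n.$$
Put $\hat S^2=\hat C_E+\hat C_O+1/n_1$. As $1/n_1\le s_n^2/\varepsilon$, we have $E_P\hat S^2\lesssim s_n^2$.

The length of $\hat J$ is $\lesssim\hat S$. Bounding conditional variances in (6) gives $E_Q|\hat\tau-\tau(Q)|\lesssim E_Q\hat S$. Finally, on $\mathcal N_n(K)$ the Cauchy–Schwarz inequality gives $E_Q\hat S\le\{(1+K)E_P\hat S^2\}^{1/2}$. ∎

### A.5 Proof of Theorem 4.2

Richness gives $V(1)>0$. If a regular estimator has scale $s_n$, part 2 of Theorem 3.1 gives $V(2n)/V(n)\to1$. The monotonicity of $V(t)$ and $V(t)/t$ extends this to real arguments. It remains to prove that $\hat\tau$ is regular when $V$ is slowly varying.

In Steps 1 and 2, fix a stage $j\in\{E,O\}$. Write $Q,\mathbb Q,N,\mathcal G,L,v,\sigma^2$ for its law, empirical law, sample size, class, functional, working variance, and true variance.

**Step 1: Population weights.** Let $u_n$ be the minimizer in Lemma A.2. We claim that
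$$B(u_n)=o(s_n),\qquad\frac{Q[\sigma^2u_n^2]}N=\frac{V_j(n)}n+o(s_n^2),\qquad\|u_n\|_\infty=o(ns_n).\tag{8}$$

Suppose first that $v=\theta\sigma^2$ for a constant $\theta$. Then $u_n$ attains the minimum in (2) at $t=n/\theta$. Using it as a candidate at $t/2$ gives
$$\tfrac t2B(u_n)^2\le V_j(t)-V_j(t/2)\le V(t)-V(t/2)=o(V(n)).$$
This proves the first claim. The second follows because $V_j(t)=V_j(n)+o(V(n))$.

Suppose instead that $V_j$ is bounded. Then the weight $u^\circ\in\{a^\circ,b^\circ\}$ of this stage is square integrable. The analogue of $V_j$ with $v$ in place of $\sigma^2$ is monotone and bounded, so the same comparison gives $nB(u_n)^2\to0$. Moreover, $Q[vu_n^2]\le Q[vu^{\circ2}]$. By richness, $u_n$ converges weakly to $u^\circ$ in $L^2(Q)$, and the norm bound makes the convergence strong. The first two claims follow.

In both cases, the last assertion of Lemma A.2 gives $\|u_n\|_\infty\lesssim NB(u_n)$. This is the third claim. In particular, $c_N=u_n/\sqrt{V(n)}$ satisfies the conditions of Lemma A.3.

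**Step 2: Sample weights.** Call a random linear functional *negligible* if it is $O_P(s_n)$ uniformly on $\mathcal G$, and $o_P(s_n)$ uniformly on $\mathcal G_K$ for each $K$. Let $\hat L$ be the functional that the stage balances. Write $\hat B$ for its imbalance and $\hat u$ for its solution. Put $\langle u,u'\rangle=\mathbb Q[vuu']/N$, with norm $|\cdot|$.

We claim that, if $\hat L-L$ is negligible, then
$$\hat B(\hat u)+|\hat u-u_n|=o_P(s_n).\tag{9}$$

By (8) and Lemma A.3, the functional $D(g)=\hat L(g)-\mathbb Q[u_ng]$ is negligible. In particular, $\hat B(u_n)=O_P(s_n)$. Apply Lemma A.2 to $D$ and $\mathbb Q$. For each $K$,
$$\min_d\{\hat B(u_n+d)^2+|d|^2\}=\sup_{g\in\mathcal G}\frac{D(g)^2}{1+N\mathbb Q[g^2/v]}\le\sup_{\mathcal G_K}D^2+\frac CK\sup_{\mathcal G}D^2.$$
The minimum is therefore $o_P(s_n^2)$. Since $|u_n|=O_P(s_n)$, the optimality of $\hat u$ gives
$$\hat B(\hat u)^2+|\hat u|^2\le|u_n|^2+o_P(s_n^2).\tag{10}$$

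By Lemma A.2, $vu_n/N$ is an almost sure limit of members of $B(u_n)\mathcal G$. Hence
$$|\langle\hat u-u_n,u_n\rangle|\le B(u_n)\{\hat B(\hat u)+\hat B(u_n)\}=o_P(s_n^2).$$
Expanding $|\hat u|^2$ around $u_n$ in (10) proves (9).

**Step 3: The experimental stage.** Write $a_n$ and $b_n$ for the population weights of the two stages. In this stage, $(\hat L-L)(g)=(\mathbb P_1-P_1)\Delta g$, which is uniformly $O_P(n^{-1/2})$.

Lemma A.3(b) shows that $P_0g^2=o_P(1)$ uniformly on $\mathcal M_K$. By positivity and boundedness, the same holds for $P_1g(w,X)^2$. Lemma A.3(c) then gives negligibility. Thus (9) holds for $\hat a$.

**Step 4: The observational stage.** Here $\hat L-L$ is given by (7). Let $\nu_n$ be the $Z$-marginal of the measure $a_n^2\,dP_0/V(n)$. Its mass is bounded, and it has two further properties:

- On $\{\lambda\le D\}$, its density with respect to $P_1$ is at most $D\|a_n\|_\infty^2/V(n)=o(n)$.
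- $\limsup_n\nu_n(\lambda>D)\to0$ as $D\to\infty$. If $V_E$ is bounded, this holds because $a_n\to a^\circ$ in $L^2$. Otherwise it follows from the condition on $\lambda$.

Apply Lemma A.3(b), taking $c_N^2$ to be the density on $\{\lambda\le D\}$ and zero elsewhere. Letting $D\to\infty$, we obtain, uniformly on $\mathcal F_K$,
$$P_0[a_n^2(Tf)^2]\le P_0[a_n^2f^2]=o_P(V(n)).\tag{11}$$

In the first term of (7), replace $\hat a$ by $a_n$. By (9) and a conditional application of Lemma A.3(a), this changes the term by $o_P(s_n)$ uniformly. What remains is
$$(\mathbb P_0-P_0)[a_nf]-(\mathbb P_0-P_0)[a_nTf],$$
which is negligible by (11) and Lemma A.3.

The second term of (7) is at most $\hat B_E(\hat a)=o_P(s_n)$ in absolute value. For the third, $P_1f^2=o_P(1)$ uniformly on $\mathcal F_K$. Positivity then gives $P_0(Tf)^2\le P_0f^2=o_P(1)$, and the argument of Step 3 applies. Thus (9) holds for $\hat b$.

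**Step 5: Regularity.** Take a sequence $Q\in\mathcal N_n(K)$, with unit laws $Q_0,Q_1$ and regressions $m',\mu'$. Bounded $\chi^2$ divergence implies contiguity, so (9) holds under $Q$ in both stages. Apply (6) under $Q$, and bound the effect of replacing the weights by its conditional variance. This gives
$$\hat\tau-\tau(Q)=\mathbb P_0[a_n(\mu'-m')]+\mathbb P_1[\Delta m'-\tau(Q)+b_n(Y-\mu')]+o_Q(s_n).\tag{12}$$
The summands are independent and centered, and by (8) each is uniformly $o(s_n)$. By Lindeberg's theorem, it suffices to show that their total variance is $(1+o(1))s_n^2$.

The divergence for a single unit is $O(1/n)$, so for $i\in\{0,1\}$ and bounded $u$,
$$|(Q_i-P_i)u|=O(n^{-1/2})\,(P_iu^2)^{1/2}.\tag{13}$$

Take $u=(Y-\mu')(\mu'-\mu)$. Its mean is zero under $Q_1$ and $-P_1(\mu'-\mu)^2$ under $P_1$. Hence $P_1(\mu'-\mu)^2=O(1/n)$. By (8) and the two properties of $\nu_n$,
$$P_1[b_n^2(\mu'-\mu)^2]+P_0[a_n^2(\mu'-\mu)^2]=o(V(n)).$$

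Next take $u=a_n^2(\mu'-m')(m'-m)$. Its mean is zero under $Q_0$. Under $P_0$ its mean is
$$P_0[a_n^2(\mu'-\mu)(m'-m)]-P_0[a_n^2(m'-m)^2].$$
By (8), $P_0a_n^4+P_1b_n^4=o(nV(n)^2)$. So (13) and the Cauchy–Schwarz inequality give $P_0[a_n^2(m'-m)^2]=o(V(n))$. The same argument with weight one gives $P_0(m'-m)^2\to0$. By positivity, $P_1(\Delta m'-\Delta m)^2\to0$.

The two observational terms in (12) are uncorrelated. In the three variances, (13) lets us replace $Q$ by $P$, and the preceding bounds let us replace $(m',\mu')$ by $(m,\mu)$. The total error is $o(s_n^2)$. By (8), the total variance is $(1+o(1))s_n^2$, which proves regularity.

Applying regularity along a nearly worst sequence in $\mathcal N_n(K)$ gives equality in part 3 of Theorem 3.1. If $V^\star<\infty$, then $V$ is slowly varying, and $a_n\to a^\circ$ and $b_n\to b^\circ$ in $L^2$. The final expansion in the theorem is then (12) with $Q=P$. ∎

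### A.6 Proof of Proposition 5.1

Here $\sigma_X^2=0$ and $V_E$ is bounded, so it suffices to study $V_O$. Tre units in the observational sample with $W=1$ have subdensity $s^\kappa$. If $\kappa>1$, the untreated arm contributes $O(1)$ to (2) under its exact weight $-1/s$. If $\kappa=1$, the two arms are symmetric. Put $h=t^{-1/(2\gamma+1+\kappa)}$.

**Upper bound.** Choose a bounded function $\zeta$, supported on $[1/2,1]$, with $\int_0^1(\zeta(u)-1)u^j\,du=0$ for all integers $0\le j<\gamma$. In the treated arm, take
$$b(s)=\begin{cases}s^{-\kappa},&s>h,\\ s^{-\kappa}\zeta(s/h),&s\le h.\end{cases}$$
By Taylor's theorem, the bias is $O(h^{\gamma+1})$ uniformly on $\mathcal F$. Since $th^{2\gamma+2}=h^{1-\kappa}$, this arm contributes at most
$$\frac{\sigma^2}{\pi}\int_h^1s^{-\kappa}ds+O(h^{1-\kappa})$$
to (2). Thus $V_O(t)=O(h^{1-\kappa})$ if $\kappa>1$, and $V_O(t)\le(2\sigma^2/\pi)\log(1/h)+O(1)$ if $\kappa=1$.

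**Lower bound.** Take $f(s,1)=ch^\gamma(1+s/h)^{-\kappa}$. Take $f(s,0)=0$ if $\kappa>1$, and $f(s,0)=-f(s,1)$ if $\kappa=1$. For a small constant $c$, we have $f\in\mathcal F$.

Let $A=\int_0^1(h+s)^{-\kappa}ds$ if $\kappa>1$, and twice this integral if $\kappa=1$. Then $L_O(f)=ch^{\gamma+\kappa}A$ and $I_O(f)\le c^2h^{2\gamma+2\kappa}A/\sigma^2$. Hence
$$V_O(t)\ge\frac{c^2h^{\kappa-1}A^2}{1+\pi c^2h^{\kappa-1}A/\sigma^2}.$$
If $\kappa>1$, this is of order $h^{1-\kappa}$, so $s_n\asymp h^{\gamma+1}$ at $t=n$. If $\kappa=1$, it equals $(2\sigma^2/\pi)\log(1/h)+O(1)$, with $\log(1/h)=\log t/(2\gamma+2)$. Both claims about $V$ follow.

**The influence-function estimator.** Let $\kappa=1$. For $u\ge1$,
$$P_1(|b^\circ|>u)=u^{-2},\qquad P_1[b^{\circ2}1\{|b^\circ|\le u\}]=2\log u.$$
Take $u=\sqrt n(\log n)^{1/4}$. With probability tending to one, no observed weight exceeds $u$ in absolute value. The variables $b^\circ(Y-\mu)1\{|b^\circ|\le u\}$ are centered, are uniformly $o(\sqrt{n\log n})$, and have variance $(1+o(1))\sigma^2\log n$.

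By Lindeberg's theorem, $\mathbb P_1\psi_1$ is asymptotically normal with variance $\sigma^2\log n/(\pi n)$, which is $(\gamma+1+o(1))s_n^2$. Finally, $\mathbb P_0\psi_0=O_P(n^{-1/2})=o_P(s_n)$. ∎
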